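# Weak convexity makes total variation denoising nearly minimax for piecewise constant images with smooth edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weakly convex penalties are used in image restoration because they preserve edges, while a strongly convex data term keeps the objective convex. We determine how much accuracy this gains for isotropic total variation. We consider two-dimensional piecewise constant images with separated gray levels and edges of Hölder smoothness $1<s\le 2$. They are observed in Gaussian white noise of level $\varepsilon$, on pixels whose side lies between a fixed power of $\varepsilon$ and $\varepsilon^{3/2}$. All rates refer to the mean squared error and hold up to logarithmic factors. With the best deterministic weight, total variation denoising has worst-case rate $\varepsilon^{\min\{2s/(s+1),\,8/7\}}$, so it attains the minimax rate exactly when $s\le 4/3$. Its generalized minimax-concave version, with any fixed weak convexity modulus in $(0,1)$, attains the minimax rate $\varepsilon^{2s/(s+1)}$ on the whole range. For $s=2$ we find the rate of every individual image as a function of the modulus.

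**Keywords:** Weakly convex function; Total variation; Minimax-concave penalty; Minimax rate; Edge estimation

## 1 Introduction

### 1.1 Motivation and problem

Zhang and Shen [1] study the strongly and weakly convex problem

$$\min_x f(x)+g(Mx),$$

where the strong convexity modulus $\rho_1$ of $f$ and the weak convexity modulus $\rho_2$ of $g$ satisfy $\rho_1>\rho_2\|M\|^2$. They prove convergence of the alternating direction method of multipliers. Their reason for using a weakly convex penalty is that it does not shrink edges, and their deblurring experiment shows a gain of 0.18 dB over the $\ell_1$ penalty. This leaves a basic question. Can a nonconvexity that is dominated by the data term improve the *order* of the restoration error, or only its constant?

We answer this question for total variation denoising. Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ be divided into square pixels of side $h$, and let $\Pi_h$ denote averaging over pixels. We observe

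$$b=\Pi_h\theta+\eta, \tag{1}$$

where $\theta$ is the unknown image and $\eta$ has independent $N(0,\varepsilon^2/h^2)$ values on the pixels. This is the white noise model of level $\varepsilon$, recorded at resolution $h$.

Let $J$ be the isotropic total variation on $\mathbb T$ and $\|\cdot\|$ the $L^2$ norm. For $\lambda>0$ and $0\le\kappa<1$, define

$$\hat x_{\lambda,\kappa}=\arg\min_{x\in L^2}\ \tfrac12\|x-b\|^2+g(x),\qquad g(x)=\lambda J(x)-\min_y\Big\{\lambda J(y)+\tfrac\kappa2\|x-y\|^2\Big\}. \tag{2}$$

For $\kappa=0$ this is the Rudin–Osher–Fatemi (ROF) model [2]. For $\kappa>0$, $g$ is the generalized minimax-concave version of total variation, due to Selesnick [3] and developed for images in [4]. Problem (2) has the strongly and weakly convex form above, with $M=I$, $\rho_1=1$ and $\rho_2=\kappa$. We study its risk

$$R(\theta;\lambda,\kappa)=\mathbb E\|\hat x_{\lambda,\kappa}-\theta\|^2 .$$

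### 1.2 Related work

Splitting algorithms for weakly convex problems are analyzed in [1, 5–7]. Experiments show that weakly convex penalties improve restored signals and images [4, 8, 9], and in sparse regression they give support recovery without incoherence [10]. We know of no earlier proof that they improve the exponent of the risk of total variation denoising.

On images of bounded variation, total variation estimators attain the minimax rate $\varepsilon$ [11–13]. Faster rates are known for anisotropic total variation and axis-parallel rectangles [14]. For edges of smoothness $s$, the minimax rate is $\varepsilon^{2s/(s+1)}$ [15]. Directional methods such as wedgelets [16] and curvelets [17] were designed to reach it. To our knowledge, neither the rate of ROF on these classes nor the exponent $8/7$ has been identified before. Table 1 compares the results.

**Table 1** Mean squared error up to logarithms. Results for $n$ pixels with fixed pixel noise are translated by $\varepsilon=n^{-1/2}$.

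| Source | Method | Images | Rate |
|---|---|---|---|
| [11–13] | total variation | bounded variation | $\varepsilon$ |
| [14] | anisotropic total variation | axis-parallel rectangles | $\varepsilon^{3/2}$ |
| [16] | wedgelets | edges with $1\le s\le2$ | $\varepsilon^{2s/(s+1)}$ |
| [17] | curvelets | edges with $s=2$ | $\varepsilon^{4/3}$ |
| This paper | (2), $\kappa=0$ | edges with $1<s\le2$ | $\varepsilon^{\min\{2s/(s+1),8/7\}}$ |
| This paper | (2), fixed $\kappa>0$ | edges with $1<s\le2$ | $\varepsilon^{2s/(s+1)}$ |

Several ideas in our proofs come from elsewhere. The loss of contrast in ROF is classical [18], and other remedies for it are given in [19, 20]. Level sets and calibrating vector fields are standard tools; see [21], which treats noise that is small in $L^2$. The exponent $4/3$ for planar curves in white noise underlies [22–24]. Our dyadic noise estimate is an anisotropic form of the argument in [25]. Our lower bound combines opposite shifts of the noise, as used for random minimal surfaces in [26], with a covariance argument in the spirit of Aizenman and Wehr [27].

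### 1.3 Contributions

The following results hold for the piecewise constant images of Definition 2.2, for pixels with $\varepsilon^A\le h\le\varepsilon^{3/2}$ where $A$ is fixed, and for deterministic $\lambda$. The rates are exact up to factors $\log^2(1/\varepsilon)$.

- Optimally tuned ROF has worst-case risk $\varepsilon^{\min\{2s/(s+1),8/7\}}$. It exploits edge smoothness optimally up to $s=4/3$ and then saturates.
- For every fixed $\kappa\in(0,1)$, the strongly convex problem (2) attains the minimax rate for all $1<s\le2$, without a directional dictionary. For $s=2$, its weight need not depend on the noise level.
- For every single image with $s=2$, and $\kappa$ bounded away from 1, the optimally tuned risk is $\varepsilon^{4/3}(\kappa+\varepsilon^{4/7})^{-1/3}$.

The mechanism is as follows. Noise displaces a smooth edge by about $\varepsilon^{4/3}\lambda^{-1/3}$, which favors a large weight. ROF pays $\lambda^2$ in lost contrast, and the two errors balance at $\lambda=\varepsilon^{4/7}$. Weak convexity removes the second error as long as $\lambda$ is at most a small multiple of $\kappa$.

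Section 2 collects basic facts. Section 3 proves a stability inequality for edges in noise, and Section 4 derives the upper and lower bounds. Section 5 gives an explicit example, and Section 6 concludes.

## 2 Preliminaries

We use standard facts on functions of bounded variation [28] and on proximal maps [29]. For a set $F$ of finite perimeter, write $\operatorname{Per}F=J(1_F)$ and $D1_F=\nu_F|D1_F|$, where $\nu_F$ is the inner normal. The ROF map and its residual are

$$T_\lambda y=\arg\min_x\ \tfrac12\|x-y\|^2+\lambda J(x),\qquad Q_\lambda y=y-T_\lambda y .$$

Both maps are nonexpansive and vanish at 0. The map $T_\lambda$ commutes with adding constants. By truncation, $0\le y\le1$ implies $0\le T_\lambda y\le1$.

**Definition 2.1** A function $g$ is *weakly convex with modulus* $\kappa$ if $g+\frac\kappa2\|\cdot\|^2$ is convex.

The penalty in (2) has this property, because $g+\frac\kappa2\|\cdot\|^2$ is $\lambda J$ plus a supremum of affine functions. Hence (2) has a unique minimizer.

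**Definition 2.2** Fix $0<r\le1/20$, and let $1<s\le2$. The class $\mathcal C^s$ consists of the nonconstant functions $\theta:\mathbb T\to[0,1]$ with the following properties.

(i) Any two distinct values of $\theta$ differ by at least $r$.

(ii) Each level set $\{\theta>t\}$ other than $\emptyset$ and $\mathbb T$ equals $\{\Phi>0\}$ for some $\Phi\in C^1(\mathbb T)$ satisfying

$$|\nabla\Phi(z)-\nabla\Phi(z')|\le|z-z'|^{s-1},\qquad |\nabla\Phi|\ge r\ \text{ on }\{\Phi=0\}.$$

Distances on $\mathbb T$ are below 1, so $\mathcal C^s\subset\mathcal C^{s'}$ for $s'\le s$. An image in $\mathcal C^s$ has at most $K=1+1/r$ values. We write $d(t)$ for the distance from $t\in\mathbb R$ to this set of values.

The first lemma reduces (2) to an ROF problem with a deterministic correction. The fixed-point equation in its proof is the one used in [3].

**Lemma 2.3** *Let $0\le\theta\le1$ and $q=Q_\lambda(\kappa\theta)$. Then $\|q\|_\infty\le\kappa$ and*

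$$(1-\kappa)\|\hat x_{\lambda,\kappa}-\theta\|\le\|T_\lambda(b+q)-\theta\|\le2\|\hat x_{\lambda,\kappa}-\theta\|. \tag{3}$$

*Proof* The Moreau envelope subtracted in (2) has gradient $Q_\lambda(\kappa x)$. The optimality condition is therefore

$$\hat x=T_\lambda\big(b+Q_\lambda(\kappa\hat x)\big). \tag{4}$$

Hence $\|\hat x-T_\lambda(b+q)\|\le\kappa\|\hat x-\theta\|$, which gives (3). If $\kappa=0$, then $q=0$. Otherwise homogeneity of $J$ gives $q=\kappa(\theta-T_{\lambda/\kappa}\theta)$, so $|q|\le\kappa$. □

The right side of (4) is a $\kappa$-contraction. Thus $\hat x$ is the limit of a linearly convergent sequence of ROF solutions.

**Lemma 2.4** *Let $x=T_\lambda y$, $p=(y-x)/\lambda$ and $F=\{x>t\}$. Then $\langle p,\varphi\rangle\le J(\varphi)$ for all $\varphi$, with equality for $\varphi=x$ and $\varphi=1_F$. Moreover, $1_F$ maximizes $\langle y-t,\varphi\rangle-\lambda J(\varphi)$ over $0\le\varphi\le1$.*

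*Proof* Since $p\in\partial J(x)$ and $J$ is a seminorm, the inequality holds, with equality at $x$. In particular $\int p=0$. The coarea formula gives equality for almost every level set of $x$. Approximating $t$ from above and using lower semicontinuity gives equality for $F$. Finally,

$$\langle y-t,\varphi\rangle-\lambda J(\varphi)\le\langle x-t,\varphi\rangle\le\int(x-t)_+,$$

with equality at $\varphi=1_F$. □

For $\theta\in\mathcal C^s$ and $x=T_\lambda y$, put

$$E_t=\{\theta>t\},\quad F_t=\{x>t\},\quad w_t=1_{F_t}-1_{E_t},\quad \operatorname{err}(t)=\int|\theta-t|\,|w_t| .$$

Comparing $F_t$ with $E_t$ in Lemma 2.4 yields

$$d(t)\|w_t\|_1\le\operatorname{err}(t)\le\lambda(\operatorname{Per}E_t-\operatorname{Per}F_t)+\langle y-\theta,w_t\rangle. \tag{5}$$

We recover the error of $x$ from its level sets through

$$\int\big(|x-\theta|-2Kd_0\big)_+^k\le k\int_{\{d(t)\ge d_0\}}\int|\theta-t|^{k-1}|w_t|\,dz\,dt,\qquad k=1,2, \tag{6}$$

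which holds for every $d_0>0$. To see this, fix $z$. We have $|w_t(z)|=1$ for $t$ between $\theta(z)$ and $x(z)$. The excluded levels have measure at most $2Kd_0$. The integral over the remaining levels is smallest when they form an interval adjacent to $\theta(z)$.

## 3 Stability analysis

The rest of the analysis uses the following assumption.

**Assumption 3.1**

(i) $\theta\in\mathcal C^s$ for some $1<s\le2$.

(ii) $1/h$ is an integer and $\varepsilon^A\le h\le\varepsilon^{3/2}$, where $A\ge 2$ is fixed.

(iii) $\varepsilon$ is below a threshold that depends only on $r,s,A$.

*Remark 1* The upper bound on $h$ makes pixels finer than the accuracy with which an edge can be located. It excludes the regime of fixed noise per pixel, in which the pixelization error of a general edge is already of order $\varepsilon$.

Constants $c,C>0$ depend only on $r,s,A$ unless stated otherwise. We write

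$$L=\log(1/\varepsilon),\qquad\gamma=s-1,\qquad\Lambda_\alpha=\alpha^{1-1/\gamma}\quad(0<\alpha\le1).$$

Note that $\Lambda_\alpha\ge1$ is nonincreasing in $\alpha$, and $\Lambda_\alpha=1$ when $s=2$. In this section $E$ is any level set of $\theta$, $F$ is any set of finite perimeter, and $w=1_F-1_E$.

**Lemma 3.1** *We have $\operatorname{Per}E\le C$. For each $\alpha\in(0,1]$ there is a $C\Lambda_\alpha$-Lipschitz vector field $\xi$ with $|\xi|\le1$ and $1-\xi\cdot\nu_E\le\alpha^2/4$ on $\partial E$. The excess*

$$\mathcal E_\alpha(F)=\int(1-\xi\cdot\nu_F)\,d|D1_F|\ \ge0$$

*satisfies*

$$|\operatorname{Per}F-\operatorname{Per}E-\mathcal E_\alpha(F)|\le C(\alpha^2+\Lambda_\alpha\|w\|_1). \tag{7}$$

*Proof* If $E$ is $\emptyset$ or $\mathbb T$, take $\xi=0$. Otherwise let $V$ be a standard mollification of $\nabla\Phi$ at radius $(r\alpha/2)^{1/\gamma}$. Then $|V-\nabla\Phi|\le r\alpha/2$ and $|\nabla V|\le C\Lambda_\alpha$. Put $\xi=V/\max\{|V|,r/2\}$.

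On $\partial E$, the field $\xi$ is a unit vector. Its angle with $\nu_E$ is acute and has sine at most $\alpha/2$. Hence $1-\xi\cdot\nu_E\le\alpha^2/4$.

The Gauss–Green formula gives $\mathcal E_\alpha(F)=\operatorname{Per}F+\int_F\operatorname{div}\xi$. Also $0\le\mathcal E_\alpha(E)\le\frac14\alpha^2\operatorname{Per}E$. Taking $F=E$ and $\alpha=1$ bounds $\operatorname{Per}E$. Subtracting the identities for $F$ and $E$ gives (7). □

By the coarea formula, $J(\theta)\le C$. The Poincaré inequality on pixels then gives

$$\|\Pi_h\theta-\theta\|^2\le\|\Pi_h\theta-\theta\|_1\le Ch\le C\varepsilon^{3/2}. \tag{8}$$

The next lemma shows that noise correlates weakly with functions that vary little in one direction. For the lower bound, we also need it for rearrangements of the noise.

**Lemma 3.2** *Let $\Gamma$ be a deterministic, invertible, measure-preserving map of $\mathbb T$, and put $\tilde\eta=\eta\circ\Gamma$. There is an event $\Omega(\Gamma)$ of probability at least $1-\varepsilon^{10A+100}$ on which $\|\tilde\eta\|_\infty\le C\varepsilon\sqrt L/h$ and*

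$$|\langle\tilde\eta,\varphi\rangle|\le C\varepsilon L^{3/2}\alpha^{-1/2}\big(|D_e\varphi|(\mathbb T)+\alpha J(\varphi)\big) \tag{9}$$

*for all $\alpha\in[\varepsilon,1]$, all unit vectors $e$, and all $\varphi\in BV$ whose support has diameter at most $1/8$. The constant does not depend on $\Gamma$.*

*Proof* At the cost of a constant factor, we may restrict $\alpha$ to powers of $1/2$ and $e$ to an $\varepsilon$-net. We may also assume that $\varphi$ is supported in one of a fixed finite family of discs of radius $1/4$. Identify this disc with a planar disc, and extend $\tilde\eta$ and $\varphi$ by zero outside it.

Enclose the disc in a rectangle with side $1/\alpha$ along $e$ and side 1 along $e^\perp$. At generation $j$, divide the rectangle into $4^j$ similar cells, each of area $4^{-j}/\alpha$. Stop at the first $j_*$ with $2^{-j_*}\le h\varepsilon^2$, so that $j_*\le CL$.

For each cell $U$, the variable $\int_U\tilde\eta$ is centered Gaussian with variance at most $\varepsilon^2|U|$. Over all choices there are at most $\varepsilon^{-C}$ cells and pixels. A union bound therefore gives, with the stated probability, the bound on $\|\tilde\eta\|_\infty$ and

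$$\Big|\int_U\tilde\eta\Big|\le C\varepsilon\sqrt{L|U|}\quad\text{for every cell }U.$$

Consequently, if $\phi$ is constant on the cells of generation $j$, then

$$|\langle\tilde\eta,\phi\rangle|\le C\varepsilon\sqrt{L\alpha}\;2^j\|\phi\|_1. \tag{10}$$

Let $\varphi_j$ be the average of $\varphi$ on these cells, and put $V=\alpha^{-1}|D_e\varphi|(\mathbb T)+J(\varphi)$. The Poincaré inequality on rectangles gives $\|\varphi-\varphi_j\|_1\le2^{-j}V$. Since $\varphi$ is supported in the disc, $\|\varphi_0\|_1\le\|\varphi\|_1\le V$.

Apply (10) to $\varphi_0$ and to each $\varphi_j-\varphi_{j-1}$. Each of these terms contributes at most $C\varepsilon\sqrt{L\alpha}\,V$. The remainder contributes at most $\|\tilde\eta\|_\infty2^{-j_*}V$, which obeys the same bound. Summing proves (9). □

Since $\mathbb E\|\eta\|^4\le3(\varepsilon/h)^4$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[(1+\|\eta\|)^2\,1_{\mathcal N}\big]\le\varepsilon^{10}\quad\text{whenever}\quad\mathbb P(\mathcal N)\le\varepsilon^{8A+100}. \tag{11}$$

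We will use (11) to discard exceptional events. We now apply (9) locally, in the direction tangent to the edge.

**Theorem 3.3** *Under Assumption 3.1 there are constants $C_0,C_*\ge1$ such that, with*

$$\beta=C_0\,\varepsilon L^{3/2},$$

*the following statements hold on $\Omega(\Gamma)$ for all $E$, $F$ and $\alpha\in[\varepsilon,1]$.*

(i) *$\|\tilde\eta\|_\infty\le\beta/h$, and $|\langle\tilde\eta,\varphi\rangle|\le\beta(J(\varphi)+\|\varphi\|_1)$ for all $\varphi\in BV$.*

(ii) *There is a nonnegative measure $\mathfrak m$, independent of $\Gamma$, with*

$$\mathfrak m(\mathbb T)\le\frac1{2\alpha}\big(\mathcal E_\alpha(F)+\alpha^2+\Lambda_\alpha\|w\|_1\big),$$

*such that every smooth $\psi:\mathbb T\to[0,1]$ satisfies*

$$|\langle\tilde\eta,\psi w\rangle|\le\beta\alpha^{-1/2}\Big(\int\psi\,d\mathfrak m+\int|\nabla\psi|\,|w|\Big).$$

(iii) *For every $\mu\ge\beta\alpha^{-3/2}$,*

$$|\langle\tilde\eta,w\rangle|+\mu(\operatorname{Per}E-\operatorname{Per}F)+\tfrac\mu2\,\mathcal E_\alpha(F)\le C_*\mu\big(\alpha^2+\Lambda_\alpha\|w\|_1\big). \tag{12}$$

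*Proof* Part (i) follows from Lemma 3.2 with $\alpha=1$ and a fixed partition of unity.

For (ii), take a smooth partition of unity $\{\chi_i\}$ with supports of diameter at most $\alpha^{1/\gamma}/8$ and with $\sum_i|\nabla\chi_i|\le C\alpha^{-1/\gamma}$. The field $\xi$ of Lemma 3.1 oscillates by at most $C\alpha$ on each support. We can therefore choose unit vectors $e_i$ with $|e_i\cdot\xi|\le C\alpha$ on the support of $\chi_i$. There we have

$$|e_i\cdot\nu_F|\le|\nu_F-\xi|+C\alpha,\qquad|e_i\cdot\nu_E|\le C\alpha.$$

Apply (9) to $\chi_i\psi w$ with direction $e_i$, use the product rule, and sum over $i$. This gives

$$|\langle\tilde\eta,\psi w\rangle|\le C\varepsilon L^{3/2}\alpha^{-1/2}\Big(\int\psi\,d\mathfrak m'+\int|\nabla\psi|\,|w|\Big),$$

where

$$\mathfrak m'=(\alpha+|\nu_F-\xi|)\,|D1_F|+\alpha|D1_E|+\alpha^{-1/\gamma}|w|\,dz .$$

Since $|\nu_F-\xi|^2\le2(1-\xi\cdot\nu_F)$, we have $|\nu_F-\xi|\le\alpha+(1-\xi\cdot\nu_F)/\alpha$. Bounding $\operatorname{Per}F$ by (7), we obtain

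$$\mathfrak m'(\mathbb T)\le C\alpha^{-1}\big(\mathcal E_\alpha(F)+\alpha^2+\Lambda_\alpha\|w\|_1\big).$$

Let $\mathfrak m$ be a small constant multiple of $\mathfrak m'$, and take $C_0$ large. This proves (ii).

For (iii), taking $\psi=1$ gives $|\langle\tilde\eta,w\rangle|\le\frac\mu2(\mathcal E_\alpha(F)+\alpha^2+\Lambda_\alpha\|w\|_1)$. Adding $\mu$ times the bound on $\operatorname{Per}E-\operatorname{Per}F+\mathcal E_\alpha(F)$ from (7) proves (12). □

From now on we take $C_*$ at least as large as the constant in (7).

## 4 Convergence rate analysis

### 4.1 Upper bounds

We first show that the correction $q$ of Lemma 2.3 is nearly a subgradient of $\lambda J$ at the true image. This is where weak convexity acts.

**Lemma 4.1** *Let $\theta\in\mathcal C^s$, $\tau>0$ and $p=(\theta-T_\tau\theta)/\tau$. Put $B(F)=\operatorname{Per}F-\langle p,1_F\rangle\ge0$ and $c_0=r/(4C_*)$. For every $\alpha\in(0,1]$:*

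(i) *$|\langle p,w\rangle|\le C(\alpha^2+\Lambda_\alpha\|w\|_1)$ whenever $|w|\le1$;*

(ii) *if $\tau\Lambda_\alpha\le c_0$, then $B(E)\le C\alpha^2$ for every level set $E$ of $\theta$.*

*Proof* Apply (5) to $x=T_\tau\theta$, and then use (7):

$$d(t)\|w_t\|_1\le\tau(\operatorname{Per}E_t-\operatorname{Per}F_t)\le C_*\tau(\alpha^2+\Lambda_\alpha\|w_t\|_1).$$

Put $d_0=2C_*\tau\Lambda_\alpha$. When $d(t)\ge d_0$, it follows that

$$\|w_t\|_1\le2C_*\tau\alpha^2/d(t),\qquad\operatorname{Per}E_t-\operatorname{Per}F_t\le2C_*\alpha^2. \tag{13}$$

(i) For $d(t)\ge d_0$, the number $\alpha'=\alpha(d_0/d(t))^\gamma$ satisfies $2C_*\tau\Lambda_{\alpha'}\le d(t)$. Hence (13) also holds with $\alpha'$ in place of $\alpha$. Now (6) with $k=1$ gives

$$\int(\tau|p|-2Kd_0)_+\le C\tau\alpha^2\int_{d_0}^\infty(d_0/\sigma)^{2\gamma}\frac{d\sigma}\sigma\le C\tau\alpha^2 .$$

Thus $\int(|p|-4KC_*\Lambda_\alpha)_+\le C\alpha^2$, which implies (i).

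(ii) If $E$ is $\emptyset$ or $\mathbb T$, then $B(E)=0$. Otherwise $E=E_t$ for a level $t$ midway between two consecutive values of $\theta$. Then $d(t)\ge r/2\ge d_0$. Lemma 2.4 gives $B(F_t)=0$, and $|p|\le1/\tau$. Hence, by (13),

$$B(E)=\operatorname{Per}E_t-\operatorname{Per}F_t+\langle p,w_t\rangle\le C\alpha^2. \qquad\square$$

**Theorem 4.2** *Suppose Assumption 3.1 holds, and put $\lambda_s=\varepsilon^{2(2-s)/(s+1)}$.*

(i) *If $s\le4/3$ and $0\le\kappa<1$, then*

$$R(\theta;\lambda_s,\kappa)\le C(1-\kappa)^{-2}\big(L^2\varepsilon^{2s/(s+1)}+\kappa^2\big).$$

(ii) *If $0<\kappa<1$ and $\lambda=c_0\kappa\lambda_s\ge\beta$, then*

$$R(\theta;\lambda,\kappa)\le C(1-\kappa)^{-2}\kappa^{-1/3}L^2\varepsilon^{2s/(s+1)}.$$

*Proof* In case (i), put $\lambda=\lambda_s$ and $x=T_\lambda(\theta+\eta)$. In case (ii), put $x=T_\lambda(\theta+q+\eta)$. In both cases $\beta\le\lambda\le1$.

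By (3), (8) and nonexpansiveness, it suffices to bound $\mathbb E\|x-\theta\|^2$. Dropping $q$ in case (i) accounts for the term $\kappa^2$. Since $\|x-\theta\|\le3+\|\eta\|$, (11) allows us to work on $\Omega(\mathrm{id})$. We will use the identity

$$\varepsilon^{4/3}\lambda_s^{-1/3}=\varepsilon^{2s/(s+1)}. \tag{14}$$

If $d(t)\ge2$, then $E_t$ is $\emptyset$ or $\mathbb T$. By (5) and Theorem 3.3(i),

$$2\|w_t\|_1\le(\beta-\lambda)\operatorname{Per}F_t+(1+\beta)\|w_t\|_1 .$$

Hence $w_t=0$, and only levels with $d(t)<2$ contribute to (6).

(i) Put $d_0=2C_*\lambda$ and $m=s/(2-s)\in(1,2]$. For $d(t)\ge d_0$, choose

$$\alpha=\max\big\{(\beta/\lambda)^{2/3},\ (d_0/d(t))^{\gamma/(1-\gamma)}\big\}\in[\varepsilon,1].$$

Then (12) applies with $\mu=\lambda$, and $C_*\lambda\Lambda_\alpha\le d(t)/2$. By (5),

$$\operatorname{err}(t)\le2C_*\lambda\alpha^2\le C\big(\beta^{4/3}\lambda^{-1/3}+\lambda^m d(t)^{1-m}\big).$$

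Now (6) with $k=2$ gives

$$\|x-\theta\|^2\le C\big(\lambda^2+\beta^{4/3}\lambda^{-1/3}+\lambda^mL\big).$$

Since $\lambda_s^2\le\lambda_s^m=\varepsilon^{2s/(s+1)}$, the claim follows from (14).

(ii) Use Lemma 4.1 with $\tau=\lambda/\kappa=c_0\lambda_s$, so that $q=\lambda p$. The number $\alpha_0=\varepsilon^{2\gamma/(\gamma+2)}$ has $\Lambda_{\alpha_0}=1/\lambda_s$. Hence, for all $t$,

$$\lambda B(E_t)\le C\lambda_s\alpha_0^2=C\varepsilon^{2s/(s+1)}. \tag{15}$$

Let $0<\mu\le\lambda$. Since $B\ge0$,

$$\begin{aligned}\lambda(\operatorname{Per}E_t-\operatorname{Per}F_t)+\langle q,w_t\rangle&=\lambda\big(B(E_t)-B(F_t)\big)\\&\le\lambda B(E_t)+\mu\big(\operatorname{Per}E_t-\operatorname{Per}F_t+\langle p,w_t\rangle\big).\end{aligned}$$

Take $(\beta/\lambda)^{2/3}\le\alpha\le1$ and $\mu=\beta\alpha^{-3/2}$. Combining the last display with (5), (12) and Lemma 4.1(i) gives

$$\operatorname{err}(t)\le\lambda B(E_t)+C_1\beta\alpha^{1/2}+C_1\beta\alpha^{-(\gamma+2)/(2\gamma)}\|w_t\|_1 .$$

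Put $d_0=2C_1\beta$. For $d(t)\ge d_0$, choose

$$\alpha=\max\big\{(\beta/\lambda)^{2/3},\ (d_0/d(t))^{2\gamma/(\gamma+2)}\big\}.$$

The last term is then at most $d(t)\|w_t\|_1/2\le\operatorname{err}(t)/2$. By (15),

$$\operatorname{err}(t)\le C\big(\varepsilon^{2s/(s+1)}+\beta^{4/3}\lambda^{-1/3}+\beta^{2s/(s+1)}d(t)^{-\gamma/(\gamma+2)}\big).$$

This bound is integrable over the levels with $d(t)<2$, because $\gamma/(\gamma+2)\le1/3$. The excluded levels add $C\beta^2$ in (6). Therefore

$$\|x-\theta\|^2\le C\big(\beta^{2s/(s+1)}+\beta^{4/3}\lambda^{-1/3}\big),$$

and (14) completes the proof. □

### 4.2 Lower bounds

We first record a local description of an edge. Let $E=\{\Phi>0\}$ be a level set of some $\theta\in\mathcal C^2$, with $E\ne\emptyset,\mathbb T$. Choose a zero $z^*$ of $\Phi$. Exchanging or reflecting coordinates preserves the model, so we may assume $\partial_2\Phi(z^*)\le-|\partial_1\Phi(z^*)|$.

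Put $r_1=r/20$, and consider the box $|z_1-z_1^*|<r_1$, $|z_2-z_2^*|<3r_1$. In this box $|\nabla\Phi-\nabla\Phi(z^*)|\le r/6$, while $|\partial_2\Phi(z^*)|\ge r/\sqrt2$. By the implicit function theorem, within the box

$$E=\{z_2<k(z_1)\},\qquad k(z_1^*)=z_2^*,\qquad|k'|\le2. \tag{16}$$

In particular, both $E$ and its complement have area at least $c$.

The next lemma is a resolution limit that no bounded deterministic correction of the data can overcome.

**Lemma 4.3** *Suppose Assumption 3.1 holds with $s=2$, and let $E\ne\emptyset,\mathbb T$ be a level set of $\theta$. Let $H\ge1$ and $0<\lambda\le H$, and let $u$ be deterministic with $\|u\|_\infty\le2$. Put $F=\{T_\lambda(u+\eta)>0\}$ and $w=1_F-1_E$. Then*

$$\mathbb E\|w\|_1\ge c\,L^{-2}\varepsilon^{4/3}\max\{\lambda,\beta\}^{-1/3}.$$

*Here the constants and the threshold for $\varepsilon$ may also depend on $H$.*

*Proof* Put $\bar\lambda=\max\{\lambda,\beta\}$ and $\alpha=(\beta/\bar\lambda)^{2/3}\in[\varepsilon,1]$, so that $\bar\lambda\alpha=\beta\alpha^{-1/2}$. Let $\delta\in(0,1)$ be a constant to be fixed at the end. The constants $C$ below do not depend on $\delta$.

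Let $\ell$ be the smallest multiple of $h$ with $\ell\ge\bar\lambda\alpha$. Let $v$ be the largest multiple of $h$ with $v\ell L\le\delta\varepsilon^2$. Put $\ell'=v/\alpha$. For small $\varepsilon$,

$$v\ge c\,\delta L^{-2}\varepsilon^{4/3}\bar\lambda^{-1/3},\qquad v\le\bar\lambda\alpha^2,\qquad v\le\ell'\le\ell/L,\qquad v\ell\ge\varepsilon^3 .$$

Also $h/v\to0$ and $\ell\to0$. It suffices to derive a contradiction from

$$\mathbb E\|w\|_1\le r_1v/12. \tag{17}$$

Define

$$G(\eta)=\max_{0\le\varphi\le1}\ \langle u+\eta,\varphi\rangle-\lambda J(\varphi).$$

By Lemma 2.4, the maximum is attained at $1_F$. For $a\in h\mathbb Z/\mathbb Z$, let $I_a$ be the vertical strip $a\le z_1<a+\ell$. Let $S_a$ translate this strip by $ve_2$, where $e_2=(0,1)$, and fix all other points. The map $S_a$ permutes the pixels, so

$$Y_a=G(\eta\circ S_a)+G(\eta\circ S_a^{-1})-2G(\eta)$$

has mean zero. Also $|Y_a|\le4\|\eta\|$. We write $\operatorname{Av}$ for the average over $a$.

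*Step 1: $Y_a$ is correlated with the noise next to the edge.* Let $\varrho$ be the pixel average of the indicator of

$$\{|z_1-z_1^*|<r_1/2,\quad v/3<z_2-k(z_1)<2v/3\}.$$

Then $0\le\varrho\le1$ and $\int\varrho=r_1v/3$. Since $h/v\to0$, we have $0<z_2-k(z_1)<v$ on the support of $\varrho$. Put

$$X_a=\langle\eta,\varrho1_{I_a}\rangle,\qquad\varrho^*=\varrho(\cdot+ve_2)+\varrho(\cdot-ve_2)-2\varrho .$$

The variable $X_a$ is centered Gaussian with variance at most $\varepsilon^2v\ell$. We have $|\varrho^*|\le2$, and (16) gives $\langle1_E,\varrho^*\rangle=r_1v/3$.

On the finite-dimensional space of pixel functions, $G$ is convex and Lipschitz, with subgradient $\Pi_h1_F$. Gaussian integration by parts therefore gives

$$\mathbb E[G(\eta)\langle\eta,\phi\rangle]=\varepsilon^2\,\mathbb E\langle1_F,\phi\rangle$$

for every pixel function $\phi$. The fields $\eta\circ S_a^{\pm1}$ have the law of $\eta$, so $\mathbb E[X_aY_a]=\varepsilon^2\mathbb E\langle1_F,\varrho^*1_{I_a}\rangle$. Since $\operatorname{Av}1_{I_a}=\ell$, (17) yields

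$$\operatorname{Av}\mathbb E[X_aY_a]\ge\varepsilon^2\ell\big(r_1v/3-2\mathbb E\|w\|_1\big)\ge r_1\varepsilon^2v\ell/6. \tag{18}$$

*Step 2: $Y_a$ is small.* We claim that

$$\operatorname{Av}\mathbb E|Y_a|\le Cv\ell. \tag{19}$$

Since $\mathbb EY_a=0$, it is enough to bound the negative part of $Y_a$. We do this by testing $G(\eta\circ S_a^{\pm1})$ with competitors $x_\pm$.

Two elementary facts will be used. First, the horizontal translates by $a$ of a strip of width $\omega\ge h$ cover any given point with frequency at most $2\omega$. Second, suppose $\Gamma$ shifts each vertical line by at most $v$ and is the identity outside a union $Z$ of vertical strips. Integrating along vertical lines gives

$$\|1_E\circ\Gamma-1_E\|_1\le v|D1_E|(Z),\qquad\|1_F\circ\Gamma-1_F\|_1\le v|D1_E|(Z)+2\int_Z|w| . \tag{20}$$

*Case $\lambda<\beta$.* Here $\ell\ge\beta$. Let $Z_a$ consist of the first and last pixel columns of $I_a$. Choose a smooth $\zeta(z_1)\in[0,1]$ that vanishes outside $I_a$, equals 1 on $I_a\setminus Z_a$, and has $|\zeta'|\le2/h$. Put

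$$y_\pm=1_F(\cdot\pm ve_2)-1_F,\qquad x_\pm=1_F+\zeta y_\pm .$$

Since $\zeta$ depends only on $z_1$, the product rule gives

$$J(x_\pm)\le\operatorname{Per}F+\frac2h\int_{Z_a}|y_\pm| .$$

Also $|x_\pm-1_F\circ S_a^{\pm1}|\le|y_\pm|1_{Z_a}$. On $\Omega(\mathrm{id})$ we have $\|\eta\|_\infty\le\beta/h$, and therefore

$$-Y_a\le\sum_\pm\Big(2\int_{I_a}|y_\pm|+\frac{3\beta}h\int_{Z_a}|y_\pm|\Big).$$

By (20), the average of the right side is at most $C\ell(v+\|w\|_1)$. Now (17) and (11) give (19).

*Case $\lambda\ge\beta$.* Let $Z_a$ consist of the two strips of width $\ell'$ at the ends of $I_a$. Choose a smooth $\zeta(z_1)\in[0,v]$ that vanishes outside $I_a$, equals $v$ on $I_a\setminus Z_a$, and has $|\zeta'|\le2\alpha$. Put

$$\Psi_a(z)=z+\zeta(z_1)e_2,\qquad x_\pm=1_F\circ\Psi_a^{\pm1},\qquad\Gamma_a=S_a\circ\Psi_a^{-1}.$$

These maps preserve measure and commute, and $\Gamma_a$ is the identity outside $Z_a$. With $\eta_\pm=\eta\circ\Gamma_a^{\pm1}-\eta$, a change of variables gives

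$$-Y_a\le\lambda\big(J(x_+)+J(x_-)-2\operatorname{Per}F\big)+\sum_\pm\Big(|\langle u,x_\pm-1_F\rangle|+|\langle\eta_\pm,1_E\rangle|+|\langle\eta_\pm,w\rangle|\Big). \tag{21}$$

Let $\Omega$ be the intersection of $\Omega(\mathrm{id})$ and all the events $\Omega(\Gamma_a^{\pm1})$. Its complement is covered by (11).

Maximality of $F$ gives $\lambda(\operatorname{Per}E-\operatorname{Per}F)+\langle\eta,w\rangle\ge-2\|w\|_1$. On $\Omega$, inequality (12) with $\mu=\lambda$ therefore implies $\mathcal E_\alpha(F)\le C(\alpha^2+\|w\|_1/\lambda)$. Since $\mathbb E\|w\|_1\le v\le\lambda\alpha^2$, it follows from (7) and Theorem 3.3(ii) that

$$\mathbb E[1_\Omega\operatorname{Per}F]\le C,\qquad\mathbb E[1_\Omega\,\mathfrak m(\mathbb T)]\le C\alpha. \tag{22}$$

We now bound the four kinds of terms in (21).

(a) Write $\nu_F=(\nu_1,\nu_2)$. Then

$$J(x_\pm)=\int|(\nu_1\pm\zeta'\nu_2,\ \nu_2)|\,d|D1_F| .$$

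For a unit vector $\nu$ and any vector $y$, we have $|\nu+y|+|\nu-y|\le2+|y|^2$. The perimeter term is thus at most $4\lambda\alpha^2|D1_F|(Z_a)$. The average of this bound is at most $C\lambda\alpha^2\ell'\operatorname{Per}F\le Cv\ell\operatorname{Per}F$.

(b) By (20), the terms containing $u$ have average at most $C\ell(v+\|w\|_1)$.

(c) By (20), $\langle\eta_\pm,1_E\rangle$ is centered Gaussian with variance at most $\varepsilon^2v|D1_E|(Z_a)$. Hence

$$\operatorname{Av}\mathbb E|\langle\eta_\pm,1_E\rangle|\le C\varepsilon\sqrt{v\ell'}=C\varepsilon\alpha^{-1/2}v\le Cv\ell .$$

(d) Choose a smooth $\psi_a(z_1)\in[0,1]$ that equals 1 on $Z_a$, is supported within distance $\ell'$ of $Z_a$, and has $|\psi_a'|\le2/\ell'$. Then $\operatorname{Av}\psi_a\le C\ell'$ and $\operatorname{Av}|\psi_a'|\le C$. Moreover $\langle\eta_\pm,w\rangle=\langle\eta_\pm,\psi_aw\rangle$. On $\Omega$, Theorem 3.3(ii) applied to $\eta$ and to $\eta\circ\Gamma_a^{\pm1}$ gives

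$$\operatorname{Av}|\langle\eta_\pm,w\rangle|\le C\ell\big(\ell'\,\mathfrak m(\mathbb T)+\|w\|_1\big).$$

By (17), (22) and $\ell'\alpha=v$, each of these four bounds contributes at most $Cv\ell$ in expectation on $\Omega$. This proves (19).

*Step 3: conclusion.* Outside an event covered by (11), we have $|X_a|\le C\varepsilon\sqrt{v\ell L}$. We always have $|X_aY_a|\le4\|\eta\|^2$. Thus (18) and (19) give

$$r_1\varepsilon^2v\ell/6\le C\varepsilon\sqrt{v\ell L}\;v\ell+4\varepsilon^{10}\le C\sqrt\delta\,\varepsilon^2v\ell+4\varepsilon^{10}.$$

Since $v\ell\ge\varepsilon^3$, this is false for a sufficiently small constant $\delta$ and all small $\varepsilon$. □

**Theorem 4.4** *Suppose Assumption 3.1 holds with $s=2$. For every $\theta\in\mathcal C^2$, every deterministic $\lambda>0$ and every $\kappa\in[0,1)$,*

$$R(\theta;\lambda,\kappa)\ge c\,L^{-2}\varepsilon^{4/3}(\kappa+\varepsilon^{4/7})^{-1/3}.$$

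*Proof* By (3), it suffices to bound $\mathbb E\|x-\theta\|^2$ from below, where $x=T_\lambda(b+q)$.

By (16) and Definition 2.2(i), $\theta$ has $L^1$ distance at least $c$ from the constants. By the Poincaré inequality, there is a constant $c_1>0$ such that $\|x-\theta\|\le c_1$ implies $J(x)\ge c$ and $\|x\|\le2$. In that case, on $\Omega(\mathrm{id})$, Lemma 2.4, Theorem 3.3(i) and (8) give

$$\lambda J(x)=\langle b+q-x,x\rangle\le2\big(\|x-\theta\|+C\varepsilon^{3/4}+\kappa\big)+\beta\big(J(x)+2\big).$$

Dividing by $J(x)$, we obtain a constant $C_2\ge1$ with

$$\lambda\le C_2\big(\|x-\theta\|+\kappa+\varepsilon^{4/7}\big).$$

Suppose first that $\lambda\ge2C_2(\kappa+\varepsilon^{4/7})$. Then $\|x-\theta\|\ge\min\{c_1,\varepsilon^{4/7}\}$ throughout $\Omega(\mathrm{id})$. Hence $\mathbb E\|x-\theta\|^2\ge\frac12\varepsilon^{8/7}$, which implies the claim.

Suppose now that $\lambda<2C_2(\kappa+\varepsilon^{4/7})$. Take $t$ midway between two consecutive values of $\theta$. Then $\|x-\theta\|^2\ge(r/2)^2\|w_t\|_1$. Apply Lemma 4.3 with $E=E_t$, $u=\Pi_h\theta+q-t$ and $H=4C_2$. The claim follows because $\max\{\lambda,\beta\}\le C(\kappa+\varepsilon^{4/7})$. □

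### 4.3 The exact exponents

Write $a\approx a'$ if $cL^{-2}a'\le a\le CL^2a'$.

**Theorem 4.5** *Let $1<s\le2$, and suppose Assumption 3.1(ii)–(iii) holds.*

(i) *Every estimator has worst-case risk at least $c\,\varepsilon^{2s/(s+1)}$ on $\mathcal C^s$.*

(ii) *For the ROF model,*

$$\inf_{\lambda>0}\ \sup_{\theta\in\mathcal C^s}R(\theta;\lambda,0)\approx\varepsilon^{\min\{2s/(s+1),\,8/7\}}.$$

(iii) *For each fixed $\kappa\in(0,1)$, with constants and threshold also depending on $\kappa$,*

$$\inf_{\lambda>0}\ \sup_{\theta\in\mathcal C^s}R(\theta;\lambda,\kappa)\approx\varepsilon^{2s/(s+1)}.$$

(iv) *Fix $\bar\kappa<1$. For every $\theta\in\mathcal C^2$ and $0\le\kappa\le\bar\kappa$, with constants also depending on $\bar\kappa$,*

$$\inf_{\lambda>0}R(\theta;\lambda,\kappa)\approx\varepsilon^{4/3}(\kappa+\varepsilon^{4/7})^{-1/3}.$$

*Proof* Part (i) is classical [15], and we check it for our class. Let $\phi\ge0$ be a fixed nonzero smooth function supported in $(0,1)$, with sufficiently small $C^2$ norm. Put $n=\lceil\varepsilon^{-2/(s+1)}\rceil$. For $\omega\in\{0,1\}^n$, set

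$$k_\omega(z_1)=n^{-s}\sum_{i=0}^{n-1}\omega_i\,\phi(nz_1-i),\qquad\Phi_\omega(z)=\tfrac1{100}\sin2\pi\big(z_2-k_\omega(z_1)\big).$$

The supremum and the $\gamma$-Hölder constant of $k_\omega'$ are at most 1. It follows that $\theta_\omega=1_{\{\Phi_\omega>0\}}$ lies in $\mathcal C^s$.

We can write $\theta_\omega=\theta_0+\sum_i\omega_i\phi_i$, where the $\phi_i$ have disjoint supports and $c\varepsilon^2\le\|\phi_i\|^2\le\varepsilon^2$. Give $\omega$ the uniform prior. Even with the unpixelized white noise observation, this is a product of $n$ two-point Gaussian problems, each with Bayes risk at least $c\varepsilon^2$. The total is at least $cn\varepsilon^2\ge c\varepsilon^{2s/(s+1)}$.

In (ii), the upper bound is Theorem 4.2(i) with smoothness $\min\{s,4/3\}$ and $\kappa=0$. The lower bound follows from (i) and Theorem 4.4, since $\emptyset\ne\mathcal C^2\subset\mathcal C^s$.

Part (iii) follows from (i) and Theorem 4.2(ii). The condition $\lambda\ge\beta$ holds for small $\varepsilon$ because $s>1$.

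In (iv), the lower bound is Theorem 4.4. For the upper bound, use Theorem 4.2(ii) with $s=2$ when $\kappa\ge\varepsilon^{4/7}$. When $\kappa<\varepsilon^{4/7}$, use Theorem 4.2(i) with $s=4/3$. □

*Remark 2* For $s=2$, the weight in Theorem 4.2(ii) is $\lambda=c_0\kappa$. One fixed penalty therefore attains the rate $\varepsilon^{4/3}$, up to $L^2$, at all small noise levels. On every image in $\mathcal C^2$, its risk is at most $CL^4\varepsilon^{4/21}$ times that of ROF with any deterministic weight, where $C$ also depends on $\kappa$.

## 5 An explicit example

The action of (2) on an edge can be computed exactly. Let $\phi=1$ for $0<z_2<1/2$ and $\phi=-1$ elsewhere. Then $\|\phi\|=1$ and $J(\phi)=4$. The function $4\phi$ is the derivative of a triangular wave bounded by 1, so $4\phi\in\partial J(\phi)$. Hence, for $a\ge0$,

$$T_\lambda(a\phi)=(a-4\lambda)_+\,\phi,\qquad Q_\lambda(a\phi)=\min\{a,4\lambda\}\,\phi .$$

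For noiseless data $b=a\phi$ and $\kappa>0$, equation (4) has the solution $\hat x=\hat a\phi$, where

$$\hat a=\begin{cases}0,&a\le4\lambda,\\ (a-4\lambda)/(1-\kappa),&4\lambda\le a\le4\lambda/\kappa,\\ a,&a\ge4\lambda/\kappa.\end{cases}$$

This is the firm shrinkage rule used in [1], acting here on the contrast of a whole edge. When $a\ge4\lambda/\kappa$, the weakly convex model returns the image exactly, whereas ROF has squared error $16\lambda^2$.

## 6 Conclusions

For piecewise constant images with smooth edges in finely sampled white noise, dominated weak convexity improves the exponent of the risk. Up to logarithms, ROF is minimax for $1<s\le4/3$ and saturates at $\varepsilon^{8/7}$. Its weakly convex version is minimax for all $1<s\le2$.

The comparison is with total variation and does not extend to all convex penalties. The logarithmic factors in our upper and lower bounds do not match. The results do not cover corners, transversal junctions, smoothly varying gray levels, data-dependent weights, or finite-difference versions of $J$. The corresponding rates for deblurring are not determined here.
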